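# A SHORT PROOF OF STRONG CONVERGENCE FOR AN INERTIAL VISCOSITY METHOD FOR SPLIT COMMON FIXED POINT PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xiao and Wang gave a strong convergence theorem for an inertial viscosity method with normalized steps. It concerns consistent split common fixed point problems in real Hilbert spaces, for demicontractive mappings $U,V$ with $I-U$ and $I-V$ demiclosed at zero. We give a short, self-contained proof under their conditions on the parameters. Demiclosedness is first converted into one inequality valid on the whole space. Convergence then follows by expanding a square, with no preliminary bound on the iterates, no subsequence of iterates, and no case analysis. The proof allows every contraction constant below $1$, in place of $1/\sqrt2$.

**Keywords.** Demiclosedness; Demicontractive mapping; Inertial extrapolation; Split common fixed point problem; Viscosity method.

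## 1. Introduction

Let $A:\mathscr H_1\to\mathscr H_2$ be a bounded linear operator between real Hilbert spaces, with adjoint $A^*$. Given mappings $U:\mathscr H_1\to\mathscr H_1$ and $V:\mathscr H_2\to\mathscr H_2$, the split common fixed point problem asks for a point of

$$\Omega:=\{x\in Fix(U):\ Ax\in Fix(V)\}. \tag{1.1}$$

Censor and Segal [5] posed this problem for directed operators, and Moudafi [11] treated demicontractive mappings. The step sizes in these early methods depend on $\|A\|$.

In 2018, Wang and Xu [16] avoided this dependence by normalizing the vector

$$Fx:=x-Ux+A^*(I-V)Ax.$$

For nonexpansive $U$ and $V$, they studied the iteration

$$x_{n+1}=\beta_nu+(1-\beta_n)\Big(x_n-\rho_n\frac{Fx_n}{\|Fx_n\|}\Big).$$

Wang, Fang and Kim [17] passed to demicontractive mappings and replaced the anchor $u$ by $f(x_n)$, where $f$ is a contraction. In 2022, Xiao and Wang [18] added an inertial step in the sense of Polyak [13]:

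$$\omega_n=x_n+\theta_n(x_n-x_{n-1}),\qquad x_{n+1}=\beta_nf(\omega_n)+(1-\beta_n)\Big(\omega_n-\rho_n\frac{F\omega_n}{\|F\omega_n\|}\Big). \tag{1.2}$$

Their main result [18, Theorem 3.2] states that $\{x_n\}$ converges strongly to the fixed point $x^*$ of $P_\Omega\circ f$. Its hypotheses are the conditions $(A_1)$–$(A_4)$ and $(C_1)$–$(C_4)$ of Section 3, together with a contraction constant below $1/\sqrt2$ and $\sup_n\theta_n<1$.

The argument in [18] first bounds the iterates and derives a recursion for $\|x_n-x^*\|^2$. It shows by contradiction that an upper limit in this recursion is finite, and selects a subsequence attaining it. It then proves that the residuals vanish along this subsequence, transfers weak cluster points from $\omega_{n_k}$ to $x_{n_k+1}$, and applies a lemma on real sequences. The usual way to shorten such arguments is to invoke a lemma of Maingé [10], Saejung and Yotkaew [14], or He and Yang [7]; see [2, Lemma 3.1] for a recent variant. These lemmas contain a case analysis or a selection of indices, and one still has to bound the iterates and examine their subsequences.

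In this paper, we use weak compactness once, before the iteration is considered. Let $r(x)$ be the residual of problem (1.1) at $x$. We show in a few lines that, for all $\gamma,\varepsilon>0$, there is a $K>0$ such that

$$2\langle f(x^*)-x^*,\,x-x^*\rangle\le\varepsilon+\gamma\|x-x^*\|^2+Kr(x)\qquad\text{for all }x\in\mathscr H_1. \tag{1.3}$$

When $\|x_{n+1}-x^*\|^2$ is expanded, the contraction absorbs the quadratic term of (1.3), and the normalized step absorbs the residual term. What remains is a linear recursion, valid for all large $n$, which is solved by induction. Since (1.3) holds on the whole space, the iterates need not be bounded beforehand.

The ingredients have precedents. The proof of (1.3) follows the compactness argument familiar from Ehrling's lemma. On bounded sets, $\varepsilon$–$\delta$ forms of the variational inequality for $x^*$ appear in the quantitative work of Kohlenbach [8], Körnlein [9], and Ferreira, Leuştean and Pinto [6] on nonexpansive mappings. Related gaps between penalized and constrained problems are used in hierarchical minimization by Cabot [4] and by Attouch and Czarnecki [1]. Our contribution is the global form (1.3) and its use to remove the steps listed above. We have not found this proof in the literature, and it is shorter than the other routes to the theorem known to us.

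## 2. Preliminaries

We write $\to$ for strong convergence and $\rightharpoonup$ for weak convergence. If $C$ is a nonempty closed convex subset of a real Hilbert space $\mathscr H$, then the metric projection $P_C$ is nonexpansive and satisfies

$$\langle x-P_Cx,\,q-P_Cx\rangle\le0\qquad(x\in\mathscr H,\ q\in C). \tag{2.1}$$

Besides this, the proof of the main theorem uses only Banach's contraction principle and the fact that bounded sequences have weakly convergent subsequences.

**Definition 2.1.** A mapping $T:\mathscr H\to\mathscr H$ with a fixed point is *$k$-demicontractive*, where $k\in[0,1)$, if $\|Tx-q\|^2\le\|x-q\|^2+k\|x-Tx\|^2$ for all $x\in\mathscr H$ and $q\in Fix(T)$. After expanding the square, this reads

$$\langle x-Tx,\,x-q\rangle\ge\frac{1-k}{2}\|x-Tx\|^2. \tag{2.2}$$

**Definition 2.2.** The mapping $I-T$ is *demiclosed at zero* if $v_j\rightharpoonup v$ and $v_j-Tv_j\to0$ together imply $Tv=v$.

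In the rest of this section, $U$ is $\beta$-demicontractive, $V$ is $\mu$-demicontractive, and $\Omega\ne\emptyset$. Define

$$r(x):=\max\{\|x-Ux\|,\ \|(I-V)Ax\|\},\qquad d(x):=\begin{cases}Fx/\|Fx\|,&Fx\ne0,\\ 0,&Fx=0.\end{cases}$$

Thus $r(x)=0$ if and only if $x\in\Omega$.

The estimate in the first lemma is a variant of [18, (3.1)]. The description of a fixed point set by half-spaces follows Bauschke and Combettes [3].

**Lemma 2.3.** *The set $\Omega$ is closed and convex, and there is a $c>0$ such that*

$$\langle d(x),\,x-q\rangle\ge c\,r(x)\qquad(x\in\mathscr H_1,\ q\in\Omega). \tag{2.3}$$

*Proof.* Put $\kappa=\frac12\min\{1-\beta,1-\mu\}$ and $c=\kappa/(1+\|A\|)$. By (2.2) and $\|Fx\|\le(1+\|A\|)r(x)$,

$$\langle Fx,x-q\rangle=\langle x-Ux,x-q\rangle+\langle(I-V)Ax,Ax-Aq\rangle\ge\kappa\,r(x)^2\ge c\,r(x)\|Fx\|.$$

Dividing by $\|Fx\|$ gives (2.3). If $Fx=0$, the same display gives $r(x)=0$, so (2.3) still holds.

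Conversely, a point $q$ satisfying the inequality in (2.3) for every $x$ lies in $\Omega$: take $x=q$. Hence $\Omega$ is the intersection, over $x\in\mathscr H_1$, of the closed convex sets $\{q:\langle d(x),x-q\rangle\ge c\,r(x)\}$. □

The second lemma is the key step.

**Lemma 2.4.** *Suppose also that $I-U$ and $I-V$ are demiclosed at zero. Let $p\in\Omega$ and $g\in\mathscr H_1$ satisfy $\langle g,q-p\rangle\le0$ for all $q\in\Omega$. Then, for all $\gamma,\varepsilon>0$, there is a $K>0$ such that*

$$2\langle g,\,x-p\rangle\le\varepsilon+\gamma\|x-p\|^2+Kr(x)\qquad(x\in\mathscr H_1). \tag{2.4}$$

*Proof.* Otherwise, for each integer $k\ge1$ there is a point $v_k$ with

$$2\langle g,\,v_k-p\rangle>\varepsilon+\gamma\|v_k-p\|^2+k\,r(v_k).$$

The Cauchy–Schwarz inequality gives $\|v_k-p\|\le2\|g\|/\gamma$. The left side is therefore bounded, so $r(v_k)\to0$. Along a subsequence, $v_k\rightharpoonup q$ for some $q$, and hence $Av_k\rightharpoonup Aq$. Demiclosedness gives $q\in\Omega$. But $2\langle g,q-p\rangle\ge\varepsilon>0$, a contradiction. □

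## 3. Main Results

We work under the following assumptions.

$(A_1)$ $\mathscr H_1$ and $\mathscr H_2$ are real Hilbert spaces, and $f:\mathscr H_1\to\mathscr H_1$ is a contraction with constant $\alpha\in[0,1)$.

$(A_2)$ $U:\mathscr H_1\to\mathscr H_1$ is $\beta$-demicontractive, $V:\mathscr H_2\to\mathscr H_2$ is $\mu$-demicontractive, and $I-U$ and $I-V$ are demiclosed at zero.

$(A_3)$ $A:\mathscr H_1\to\mathscr H_2$ is bounded and linear.

$(A_4)$ $\Omega\ne\emptyset$.

**Algorithm 3.1.** *Choose $x_0,x_1\in\mathscr H_1$. For $n\ge1$, with $\theta_n\ge0$, $\beta_n\in(0,1)$ and $\rho_n>0$, set*

$$\omega_n=x_n+\theta_n(x_n-x_{n-1}),\qquad x_{n+1}=\beta_nf(\omega_n)+(1-\beta_n)\big(\omega_n-\rho_nd(\omega_n)\big).$$

The algorithm in [18] stops when $F\omega_n=0$, in which case $\omega_n\in\Omega$ by (2.3). Algorithm 3.1 continues instead, and is otherwise identical. Every infinite sequence produced by the algorithm in [18] is therefore covered by the next theorem.

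**Theorem 3.2.** *Assume $(A_1)$–$(A_4)$ and*

$(C_1)$ $\beta_n/\rho_n\to0$;

$(C_2)$ $\theta_n\|x_n-x_{n-1}\|/\beta_n\to0$;

$(C_3)$ $\beta_n\to0$ *and* $\sum_{n=1}^\infty\beta_n=\infty$;

$(C_4)$ $\sum_{n=1}^\infty\rho_n^2<\infty$.

*Then the sequence $\{x_n\}$ of Algorithm 3.1 converges strongly to the unique point $x^*$ with $x^*=P_\Omega f(x^*)$.*

*Proof.* By Lemma 2.3, $P_\Omega\circ f$ is a well-defined contraction, so $x^*$ exists and is unique. Put $g=f(x^*)-x^*$ and $\gamma=1-\alpha$, and fix $\varepsilon>0$. By (2.1), Lemma 2.4 applies with $p=x^*$. Let $K$ be the constant it provides.

Write

$$a_n=\|x_n-x^*\|^2,\qquad u_n=\omega_n-x^*,\qquad h_n=f(\omega_n)-\omega_n,\qquad s_n=(1-\beta_n)\rho_n.$$

Since $h_n=g+(f(\omega_n)-f(x^*))-u_n$, we have

$$\langle h_n,u_n\rangle\le\langle g,u_n\rangle-\gamma\|u_n\|^2,\qquad\|h_n\|^2\le2\|g\|^2+8\|u_n\|^2. \tag{3.1}$$

Expand the square of $x_{n+1}-x^*=u_n+\beta_nh_n-s_nd(\omega_n)$, and then use (2.3), (3.1) and (2.4):

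$$\begin{aligned}
a_{n+1}&\le\|u_n\|^2+2\beta_n\langle h_n,u_n\rangle-2s_n\langle d(\omega_n),u_n\rangle+2\beta_n^2\|h_n\|^2+2\rho_n^2\\
&\le(1-\gamma\beta_n+16\beta_n^2)\|u_n\|^2+(K\beta_n-2cs_n)\,r(\omega_n)+\varepsilon\beta_n+4\beta_n^2\|g\|^2+2\rho_n^2.
\end{aligned} \tag{3.2}$$

By $(C_1)$ and $(C_3)$, $K\beta_n\le2cs_n$ for all large $n$, so the residual term can be dropped. By $(C_2)$, $e_n:=\|\omega_n-x_n\|=o(\beta_n)$. Also, since $2\sqrt{a_n}\le1+a_n$,

$$\|u_n\|^2\le(\sqrt{a_n}+e_n)^2\le(1+e_n)(a_n+e_n).$$

Substituting this in (3.2) gives, for all large $n$,

$$a_{n+1}\le\big(1-\gamma\beta_n+o(\beta_n)\big)a_n+\varepsilon\beta_n+o(\beta_n)+2\rho_n^2. \tag{3.3}$$

Both $o(\beta_n)$ terms involve only $\beta_n$, $e_n$, $\gamma$ and $\|g\|$, so no bound on $a_n$ has been used.

Put $t_n=\gamma\beta_n/2\in(0,1)$. By (3.3) and $(C_4)$, there is an $N$ such that $2\sum_{k\ge N}\rho_k^2\le\varepsilon$ and

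$$a_{n+1}\le(1-t_n)a_n+t_n\frac{4\varepsilon}{\gamma}+2\rho_n^2\qquad(n\ge N).$$

By induction,

$$a_n\le a_N\prod_{k=N}^{n-1}(1-t_k)+\frac{4\varepsilon}{\gamma}+2\sum_{k=N}^{n-1}\rho_k^2\qquad(n\ge N).$$

The product tends to $0$ because $\sum t_k=\infty$. Hence $\limsup_na_n\le(1+4/\gamma)\varepsilon$. As $\varepsilon>0$ was arbitrary, $x_n\to x^*$. □

**Remark 3.3.** The closing induction is the standard argument behind Xu's lemma [19, Lemma 2.5]. It is written out so that the proof rests on no quoted lemma about sequences.

**Remark 3.4.** In [18], the restriction $\alpha<1/\sqrt2$ enters through the boundedness step. That step rests on an estimate of the form $a_{n+1}\le2\max\{a_n,M^*\}+\rho_n^2$. As printed, this estimate does not imply boundedness, since $a_n=2^n$ satisfies it. The proof above does not need this step, and it confirms the theorem stated in [18].

**Remark 3.5.** Theorem 3.2 remains true if $(C_4)$ is replaced by $\rho_n^2/\beta_n\to0$. Indeed, $2\rho_n^2$ then joins the additive $o(\beta_n)$ term in (3.3), and the sum disappears from the induction. This admits, for example, $\rho_n=(n+1)^{-1/3}$ and $\beta_n=(n+1)^{-1/2}$.

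A quasi-nonexpansive mapping is the same as a $0$-demicontractive one, so Theorem 3.2 covers such mappings whenever $I-U$ and $I-V$ are demiclosed at zero. For a nonexpansive mapping $T$ on a Hilbert space, $I-T$ is always demiclosed at zero [12]. This gives the following consequence.

**Corollary 3.6.** *Let $U$ and $V$ be nonexpansive, and assume $(A_1)$, $(A_3)$, $(A_4)$ and $(C_1)$–$(C_4)$. Then the sequence of Algorithm 3.1 converges strongly to $x^*=P_\Omega f(x^*)$.*

## 4. Numerical Example

The following example has a contraction constant above $1/\sqrt2$, and the constant in Lemma 2.4 can be computed by hand. It also shows that the $\varepsilon$ in that lemma cannot be omitted.

**Example 4.1.** Let $\mathscr H_1=\mathscr H_2=\mathbb R$. Put $\phi(x)=\min\{t,t^2\}$, where $t=\max\{x-1,0\}$, and define

$$Ax=2x,\qquad Ux=x-3\phi(x),\qquad Vy=y-4\min\{y,0\},\qquad f(x)=0.9x+1.$$

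Then $Fix(U)=(-\infty,1]$ and $Fix(V)=[0,\infty)$. By (2.2), $U$ is $\frac13$-demicontractive and $V$ is $\frac12$-demicontractive. Both mappings are continuous on $\mathbb R$, so the demiclosedness assumption holds. We have $\Omega=[0,1]$, $x^*=1$, $g=0.9$ and $\gamma=0.1$.

For $x\le1$, the left side of (2.4) is nonpositive. For $x=1+t$ with $t>0$, inequality (2.4) becomes

$$1.8\,t\le\varepsilon+0.1\,t^2+3K\min\{t,t^2\}.$$

It holds with $K=\max\{0.6,\ 0.27/\varepsilon\}$. With $\varepsilon=0$, it fails for small $t$, whatever the value of $K$.

Choose $\beta_n=(n+1)^{-1}$, $\rho_n=(n+1)^{-3/4}$, and any $\theta_n\ge0$ with $\theta_n|x_n-x_{n-1}|\le(n+1)^{-2}$. Conditions $(C_1)$–$(C_4)$ hold, and Algorithm 3.1 takes the form

$$x_{n+1}=\omega_n+\frac{1-0.1\,\omega_n}{n+1}-\frac{n}{(n+1)^{7/4}}\,d(\omega_n),$$

where $d$ equals $-1$ on $(-\infty,0)$, $0$ on $[0,1]$, and $1$ on $(1,\infty)$. By Theorem 3.2, $x_n\to1$ for all initial points.
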